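# The approximability of optimal scenario reduction with respect to discrepancy distances

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 68Q17, 11K38.

*Key words and phrases.* Stochastic programming, mixed-integer recourse, scenario reduction, polyhedral discrepancy, Kolmogorov metric, hardness of approximation.

**Abstract**

We determine how well optimal scenario reduction can be approximated in polynomial time when the error is measured by the Kolmogorov metric, the rectangular discrepancy, or the polyhedral discrepancy of a fixed rational recourse matrix. In every fixed dimension $s\ge2$, a randomized algorithm selects and weights at most $n$ scenarios so that the error is within a factor $O((\log n)^{s-1/2})$ of the optimum. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this order cannot be improved. The lower bound persists if the initial scenarios are equally likely and the algorithm may keep any constant multiple of $n$ of them.

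## 1 Introduction

A mixed-integer two-stage stochastic program with random right-hand side has the form

$$\min\Big\{\langle c,x\rangle+\int_{\mathbb R^s}\Phi(\xi-Tx)\,\mathbb P(d\xi):x\in X\Big\},\tag{1}$$

where $\Phi(t)$ is the least linear cost of a solution of $Wy_1+\bar Wy_2=t$ with $y_1,y_2\ge0$ and $y_2$ integer. If $\mathbb P=\sum_{i=1}^Np_i\delta_{\xi^i}$, each scenario $\xi^i$ contributes its own integer variables. One therefore tries to replace $\mathbb P$ by a distribution carried by few of its scenarios.

Stability theory [18] suggests measuring the resulting error by a discrepancy

$$\alpha_{\mathcal B}(\mathbb P,\mathbb Q):=\sup_{B\in\mathcal B}|\mathbb P(B)-\mathbb Q(B)|.$$

The class $\mathcal B_{\mathrm{poly}(W)}$ used for (1) consists of the polyhedra

$$\{\xi\in\mathbb R^s:\underline a_j\le\langle m^j,\xi\rangle\le\bar a_j,\ j=1,\dots,k\},\qquad \underline a_j,\bar a_j\in[-\infty,\infty].\tag{2}$$

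Here $m^1,\dots,m^k$ are the unit vectors and the facet normals of the cone generated by the columns of $W$. For rational $W$ we take them to be integer vectors. The unit vectors alone give the class $\mathcal B_{\rm rect}$ of rectangles. The class $\mathcal B_{\rm cell}$ of cells $\xi+\mathbb R^s_-$ gives the Kolmogorov metric, which is the relevant distance for chance constraints.

Let $\mathcal Q_n(\mathbb P)$ be the set of probability measures carried by at most $n$ scenarios of $\mathbb P$. Optimal scenario reduction is the problem

$$\operatorname{opt}_n(\mathbb P):=\min\{\alpha_{\mathcal B}(\mathbb P,\mathbb Q):\mathbb Q\in\mathcal Q_n(\mathbb P)\}.\tag{3}$$

It was studied by Henrion, Küchler and Römisch [10, 11], who computed the best weights on a given support by linear programming. For the choice of the support they used enumeration, branch and bound, and heuristics. They observed that the greedy methods developed for transportation distances [6] can be far from optimal here. They also attributed NP-completeness to the problem by comparison with the $k$-median problem, without giving a reduction.

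For Wasserstein distances, scenario reduction admits a constant-factor approximation [17]. Selecting a subset of least star discrepancy relative to Lebesgue measure is NP-hard when the dimension is part of the input [4]. Neither result applies to (3) in fixed dimension, where the objective can be evaluated in polynomial time.

Our main result determines the best approximation ratio for (3) up to a constant factor. All data are rational, and we write

$$\Lambda(t):=(\log_22t)^{s-1/2}\qquad(t\ge1).$$

**Theorem 1.1.** *Fix $s\ge2$, and let $\mathcal B$ be $\mathcal B_{\rm cell}$, $\mathcal B_{\rm rect}$, or $\mathcal B_{\mathrm{poly}(W)}$ for a fixed rational matrix $W$.*

*(a) There are a constant $C$ and a randomized algorithm with polynomial expected running time which, given $\mathbb P$ and $n$, returns $\mathbb Q\in\mathcal Q_n(\mathbb P)$ with*
$$\alpha_{\mathcal B}(\mathbb P,\mathbb Q)\le C\Lambda(n)\operatorname{opt}_n(\mathbb P).$$

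*(b) For every $\lambda\ge1$ there is $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, for all large $n$ and all $\mathbb P$ with equally likely scenarios, with probability at least $2/3$, a measure $\mathbb Q\in\mathcal Q_{\lambda n}(\mathbb P)$ with*
$$\alpha_{\mathcal B}(\mathbb P,\mathbb Q)\le c\Lambda(n)\operatorname{opt}_n(\mathbb P).$$

*(c) For all constants $\lambda,R\ge1$, it is NP-hard to find $\mathbb Q\in\mathcal Q_{\lambda n}(\mathbb P)$ with $\alpha_{\mathcal B}(\mathbb P,\mathbb Q)\le R\operatorname{opt}_n(\mathbb P)$, even for equally likely scenarios.*

Every distribution can be approximated by $n$ atoms with error $O(\Lambda(n)/n)$, see [1, 14]. The proof of (b) shows that, under the same complexity assumption, no efficient method improves on this order even when an error $O(1/n)$ is known to be attainable. The next example shows that the difficulty remains if one measures the error of the objective of (1) directly.

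**Example 1.2.** *Let $T$ be the identity, let $X=[0,1]^s$, and let all scenarios lie in $[0,1]^s$. Consider the recourse function with a single integer variable,*
$$\Phi(t)=\min\{y\in\mathbb Z_+:y\ge t_j,\ j=1,\dots,s\}.$$
*Then $\Phi(\xi-x)$ is $0$ if $\xi\le x$ and $1$ otherwise. The largest change in the objective of (1) caused by replacing $\mathbb P$ with $\mathbb Q$ is therefore exactly $\alpha_{\mathcal B_{\rm cell}}(\mathbb P,\mathbb Q)$. The hard instances constructed below lie in $[0,1]^s$, so Theorem 1.1 applies to this error.*

The exponent $s-1/2$ comes from Tusnády's problem on the combinatorial discrepancy of boxes. The upper bound there is due to Nikolov [14]. Matching lower bounds were recently obtained by Wei [20] in the plane and by Lei [12] in every dimension, see also [21]. These results concern the worst point set, and do not address the complexity of optimizing on a given one. All our hardness results use an estimate from Lei's preprint, quoted as Theorem 4.2.

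The main new ingredient is Proposition 5.2. It encodes bounded-degree systems of linear equations by points in a fixed dimension. Bounded solutions have bounded discrepancy, while frequent violations force a discrepancy of the largest possible order. The idea of composing a constraint satisfaction problem with an extremal set system is due to Charikar, Newman and Nikolov [3]. Their composition produces an abstract set system, whereas ours has to be realized by points and by all polyhedra (2) at once.

Sections 2 and 3 contain a linear relaxation of (3) and its rounding, which prove part (a). Section 4 provides point sets on which even real weights cannot be balanced. The encoding is constructed in Section 5, and parts (b) and (c) are proved in Section 6. The Appendix gives a consequence for the combinatorial discrepancy of boxes.

## 2 Scenario reduction

Let $\sigma$ be a real vector indexed by a finite subset of $\mathbb R^s$. We regard it as a signed measure and put $\|\sigma\|_{\mathcal B}:=\sup_{B\in\mathcal B}|\sigma(B)|$. Inclusion and exclusion give

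$$\|\sigma\|_{\rm cell}\le\|\sigma\|_{\rm rect}\le2^s\|\sigma\|_{\rm cell}.\tag{4}$$

Hence Theorem 1.1 for cells follows from the rectangular case. From now on $\mathcal B$ is a fixed class of the form (2). It contains all rectangles, in particular $\mathbb R^s$ and all singletons. Constants may depend on $s$ and $\mathcal B$ without further mention.

The class $\mathcal B$ cuts out at most $(N+1)^{2k}$ subsets of $N$ points, and these can be listed in polynomial time. Thus $\|\sigma\|_{\mathcal B}$ can be evaluated in polynomial time, and $\|\sigma\|_{\mathcal B}\le t$ is a system of polynomially many linear inequalities in $(\sigma,t)$.

Assume that the scenarios are distinct, that $p_1\ge\dots\ge p_N>0$, and that $1\le n<N$. Let $S_N$ denote the standard simplex in $\mathbb R^N$. For $h=0,\dots,n$ consider the linear program

$$\text{minimize }t\quad\text{subject to}\quad q\in S_N,\quad\|q-p\|_{\mathcal B}\le t,\quad\sum_{i>h}q_i\le2(n-h)t.\tag{5}$$

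Let $t_n$ be the smallest of the $n+1$ optimal values.

**Proposition 2.1.** *One has $t_n\le\operatorname{opt}_n(\mathbb P)$.*

*Proof.* Let $q$ solve (3) and put $t=\operatorname{opt}_n(\mathbb P)$. Testing with singletons gives $|q_i-p_i|\le t$ for all $i$. Let $h$ be the number of indices with $p_i>t$. Then $q_1,\dots,q_h>0$, so $h\le n$. At most $n-h$ further weights are nonzero, and each satisfies $q_i\le p_i+t\le2t$. Thus $(q,t)$ is feasible for (5). □

## 3 Rounding algorithm

We use the following result of Nikolov [14, Theorem 2 and the paragraph following it].

**Theorem 3.1.** *Every set $U\subset\mathbb R^s$ of at most $M$ points has a colouring $\chi\in\{-1,1\}^U$ with $\|\chi\|_{\mathcal B}\le D(M)$, where $D(M)=O(\Lambda(M))$.*

We take $D(M)$ to be an efficiently computable positive integer. The proof of Theorem 3.1 is not algorithmic. It is known, however, that hereditary discrepancy bounds can be turned into efficient partial roundings [5]. For completeness we prove the version we need, using a random linear objective as in Eldan and Singh [7].

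**Lemma 3.2.** *Given a probability vector $q$ on $M\ge2$ points, one can find in polynomial expected time a probability vector $q'$ on at most $0.98M$ of them with $\|q'-q\|_{\mathcal B}\le50D(M)/M$.*

*Proof.* Put $D=D(M)$ and $\Gamma=50D/M$. If $\Gamma\ge1$, a single atom will do. Otherwise $M>50$. For $A\subseteq\{1,\dots,M\}$ let $q^A$ be the solution returned by a fixed linear programming method for

$$\text{minimize }\|q'-q\|_{\mathcal B}+\Gamma q'(A)\quad\text{subject to }q'\in S_M.\tag{6}$$

Comparison with $q'=q$ gives $\|q^A-q\|_{\mathcal B}\le\Gamma$. Let $J(A)$ be the support of $q^A$. The optimality conditions provide a subgradient $g$ of the norm and a number $\nu$ such that

$$\Gamma\mathbb 1_A(i)=\nu-g_i\qquad(i\in J(A)).\tag{7}$$

We have $|\langle g,\sigma\rangle|\le\|\sigma\|_{\mathcal B}$ for all $\sigma$. Hence $|g_i|\le1$, and (7) gives $|\nu|\le2$.

Suppose that $|J(A)|>0.98M$ for more than half of all sets $A$. There are at most $2^{0.142M}$ such supports. So one of them, say $J$, occurs for at least $2^{0.858M-1}$ sets $A$. The number of distinct intersections of these sets with $J$ is at least

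$$2^{0.838M-1}>2^{0.818M}>\sum_{i\le M/4}\binom Mi.$$

By the Sauer–Shelah lemma, they shatter a set $U\subseteq J$ with $|U|>M/4$.

Colour $U$ according to Theorem 3.1, with at least half of the signs positive. Choose $A$ with $J(A)=J$ and $A\cap U=\{\chi=1\}$. Multiplying (7) by $\chi_i$ and summing over $U$ yields

$$\Gamma M/8\le\Gamma|A\cap U|=\nu\chi(U)-\langle g,\chi\rangle\le3D,$$

which contradicts the choice of $\Gamma$. A uniformly random $A$ therefore succeeds with probability at least $1/2$. We repeat until it does. □

**Proposition 3.3.** *Given a finitely supported nonnegative measure $q$ of mass $\mu$ and an integer $n'\ge1$, one can find in polynomial expected time a nonnegative measure $q'$ of the same mass, carried by at most $n'$ atoms of $q$, with*
$$\|q'-q\|_{\mathcal B}\le C_*\mu\Lambda(n')/n'.$$
*The constant $C_*$ depends only on $s$ and $\mathcal B$.*

*Proof.* We may assume $\mu=1$. Apply Lemma 3.2 until at most $n'$ atoms remain. For $M\ge n'$ one has

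$$\Lambda(M)\le\Lambda(n')\Lambda(M/n')\le C\Lambda(n')(M/n')^{1/2}.$$

A step starting from $M$ atoms thus causes an error of at most a constant times $(n'/M)^{1/2}\Lambda(n')/n'$. The values of $M$ exceed $n'$ and decrease geometrically, so the errors sum to the asserted bound.

The constraint matrix of (6) has entries $0,\pm1$. If vertex solutions are used, each step multiplies the common denominator of the weights by at most $(M+1)!$. All encoding lengths therefore remain polynomial. □

**Algorithm 3.4.** *Relaxation and rounding.*

Step [1]: *Solve (5) for $h=0,\dots,n$. Keep a pair $(h,q)$ attaining $t_n$.*

Step [2]: *If $h<n$, apply Proposition 3.3 to $(q_i)_{i>h}$ with $n'=n-h$.*

Step [3]: *Return the resulting weights together with $q_1,\dots,q_h$.*

*Proof of Theorem 1.1(a).* If $h=n$, the weights $q_i$ with $i>h$ vanish. In either case the output $\mathbb Q$ belongs to $\mathcal Q_n(\mathbb P)$. The mass treated in Step [2] is at most $2(n-h)t_n$. Hence

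$$\alpha_{\mathcal B}(\mathbb P,\mathbb Q)\le(1+2C_*\Lambda(n))\,t_n,$$

and Proposition 2.1 completes the proof. □

## 4 Resistant configurations

The weights in (3) are free, so a lower bound for $\pm1$ colourings does not suffice. We need point sets on which many large weights cannot be cancelled by any real weights on the other points. We identify $\mathbb Z_K$ with $\{0,\dots,K-1\}$.

**Definition 4.1.** *A tuple $(\pi_2,\dots,\pi_s)$ of permutations of $\mathbb Z_K$ is $(\gamma,H)$-*resistant *if the following holds. Whenever real weights $\omega_i$ are placed on the points $(i,\pi_2(i),\dots,\pi_s(i))$ and $|\omega_i|\ge1$ for at least $\gamma K$ indices, one has $\|\omega\|_{\rm cell}>H$.*

We quote two results. The first is due to Lei [12, Proposition 2.1]. The second is a case of Pisier's theorem on regular ellipsoids [15, Chapter 7].

**Theorem 4.2.** *Let $s\ge2$, $0<\beta<1$ and $B>0$. There are $c_0,c_1>0$ such that, for all large $M$, a sample of $M$ independent uniform points in $[0,1]^s$ has the following property with probability at least $1-e^{-c_1M}$. For every subspace $F\subseteq\mathbb R^M$ of dimension at least $\beta M$, a standard Gaussian vector $g_F$ in $F$, viewed as weights on the sample, satisfies*
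$$\Pr\big(\|g_F\|_{\rm cell}\le c_0\Lambda(M)\big)\le e^{-BM}.$$

**Theorem 4.3.** *There is an absolute constant $C_0$ such that every symmetric convex body $\mathcal K\subset\mathbb R^M$ has a centred ellipsoid $\mathcal D$ with the following property. For all $t\ge1$, the body $\mathcal K$ is covered by at most $e^{C_0M/t}$ translates of $t\mathcal D$, and $\mathcal D$ is covered by at most $e^{C_0M/t}$ translates of $t\mathcal K$.*

Lei combines these results to count ternary vectors of small discrepancy. We use the same combination for arbitrary real vectors and then pass to a random half of the sample.

**Proposition 4.4.** *For every $\gamma\in(0,1)$ there are $c_2,c_3>0$ such that, for all large $K$, independent uniform permutations $\pi_2,\dots,\pi_s$ of $\mathbb Z_K$ are $(\gamma,c_2\Lambda(K))$-resistant with probability at least $1-e^{-c_3K}$.*

*Proof.* Put $M=2K$. Choose $t\ge1$ large and $\beta\in(0,1/2)$ small, depending only on $\gamma$, such that

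$$e^{C_0M/t}\big(e/(2\beta)\big)^{4\beta M}\le e^{\gamma K/20}.\tag{8}$$

Fix a sample of $M$ distinct points with the property of Theorem 4.2 for $B=C_0+1$. Let $\mathcal K\subset\mathbb R^M$ be the unit ball of $\|\cdot\|_{\rm cell}$, and let $\mathcal D$ be given by Theorem 4.3. Let $F$ be spanned by the $\lceil\beta M\rceil$ longest semiaxes of $\mathcal D$, and let $\rho$ be the length of the shortest of these.

We first bound $\rho$. The Euclidean ball of radius $\rho$ in $F$ lies in $\mathcal D$, so it is covered by at most $e^{C_0M}$ translates of $\mathcal K$. Moreover, $\|g_F\|_2\le2\sqrt M$ with probability at least $3/4$. Some translate of $(2\sqrt M/\rho)\mathcal K$ therefore contains $g_F$ with probability at least $\frac34e^{-C_0M}>e^{-BM}$. By Anderson's inequality, the same holds for the centred set. Theorem 4.2 now gives

$$\rho\le\frac{2\sqrt M}{c_0\Lambda(M)}.$$

Every point of $\mathcal D$ is within Euclidean distance $\rho$ of $F$. Cover $\mathcal K$ by translates of $t\mathcal D$ and multiply by $c_2\Lambda(K)$. We obtain a set $Y$ of at most $e^{C_0M/t}$ vectors such that every $\omega$ with $\|\omega\|_{\rm cell}\le c_2\Lambda(K)$ can be written as

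$$\omega=y+f+\varepsilon,\qquad y\in Y,\quad f\in F,\quad\|\varepsilon\|_2\le2tc_2\sqrt M/c_0.\tag{9}$$

Choose $c_2$ so small that the last bound allows at most $\gamma K/5$ indices with $|\varepsilon_i|\ge1/2$.

Let $\mathcal S$ be the family of sets $\{i:|y_i+f_i|\ge1/2\}$ with $y\in Y$ and $f\in F$. For fixed $y$, the sets $\{i:y_i+f_i\ge1/2\}$ form a class of Vapnik–Chervonenkis dimension at most $\dim F\le2\beta M$, because any $\dim F+1$ coordinates satisfy a linear relation on $F$. The same is true of the sets $\{i:y_i+f_i\le-1/2\}$. The Sauer–Shelah lemma and (8) give $|\mathcal S|\le e^{\gamma K/20}$.

Now choose a uniformly random set $I$ of $K$ indices. By Hoeffding's inequality for sampling without replacement, a fixed set $S$ satisfies $|S\setminus I|\le|S|/4$ with probability at most $e^{-|S|/8}$. Thus, with probability at least $1-e^{-\gamma K/20}$,

$$|S\setminus I|>|S|/4\quad\text{for all }S\in\mathcal S\text{ with }|S|\ge4\gamma K/5.\tag{10}$$

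Suppose that (10) holds and that some $\omega$ supported in $I$ has at least $\gamma K$ entries of modulus at least one and satisfies $\|\omega\|_{\rm cell}\le c_2\Lambda(K)$. The set $S$ belonging to its decomposition (9) has $|S|\ge4\gamma K/5$. Each $i\in S\setminus I$ has $\omega_i=0$ and hence $|\varepsilon_i|\ge1/2$. Therefore $|S\setminus I|\le\gamma K/5\le|S|/4$, contrary to (10).

Unconditionally, the points indexed by $I$ are $K$ independent uniform points. After sorting by the first coordinate, their ranks in the other coordinates are independent uniform permutations. Passing to ranks preserves $\|\cdot\|_{\rm cell}$. The total probability of failure is at most $e^{-2c_1K}+e^{-\gamma K/20}$, which proves the assertion. □

## 5 Encoding linear equations

Let $\mathbb L=\{0,\dots,L-1\}$ be a set of labels and $V$ a finite set of vertices. For $e\subseteq V\times\mathbb L$, let $V(e)$ be the projection of $e$ to $V$.

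**Definition 5.1.** *An $(L,d)$-*system *is a family $\mathcal E$ of nonempty subsets of $V\times\mathbb L$ such that*

- *$\mathcal E$ contains every set $\{v\}\times\mathbb L$;*
- *$|V(e)|\le d$ for all $e\in\mathcal E$;*
- *each vertex lies in $V(e)$ for at most $d$ sets $e\in\mathcal E$.*

*A* solution *is a vector $\sigma_0\in\mathbb R^{V\times\mathbb L}$ with $\sigma_0(e)=0$ for all $e\in\mathcal E$.*

We place many copies of $V\times\mathbb L$ in $\mathbb R^s$. The copies are indexed by a set $Z$.

**Proposition 5.2.** *Fix $L\ge2$, $d\ge1$ and $\delta\in(0,1)$. There are constants $C,c,K_0>0$ such that, for each $K\ge K_0$, at least nine tenths of the tuples $(\pi_2,\dots,\pi_s)$ of permutations of $\mathbb Z_K$ can be declared* good *and the following holds.*

*From an $(L,d)$-system and any tuple one can compute, in time polynomial in $|V|$ and $K$, a set $Z$ with $K\le|Z|\le K^C$ and distinct rational points of $[0,1]^s$, indexed by $V\times\mathbb L\times Z$, with these properties.*

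*(i) If $\sigma_0$ is a solution with entries in $[-1,1]$, then $\sigma(v,a,\zeta):=\sigma_0(v,a)$ satisfies $\|\sigma\|_{\mathcal B}\le C$.*

*(ii) Let the tuple be good, and let $\sigma$ be any real vector with $\|\sigma\|_{\rm rect}\le c\Lambda(K)$. Then, for each $e\in\mathcal E$, the inequality $|\sigma(e\times\{\zeta\})|\le\delta$ holds for all but at most $\delta|Z|$ copies $\zeta$.*

The construction has two stages. We first replace the equations by equations for certain sets, called blocks, which are arranged like the elementary intervals of a digital net [13]. We then interleave copies so that the copies of each block form resistant configurations.

Put $r=L^2$, fix a prime $b>\max\{r,d^2\}$, and let $G=\mathbb Z_b^r$. By greedy colouring, assign to each $e\in\mathcal E$ a colour in $\mathbb Z_b$ such that distinct sets of the same colour have disjoint projections $V(e)$. The colour of $g\in G$ is $g_1+\dots+g_r\bmod b$. Number the vertices $0,\dots,|V|-1$, and give the sets $e\in\mathcal E$ the subsequent numbers $\iota(e)$.

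Each element $(v,a,g)$ of $A:=V\times\mathbb L\times G$ receives the digits

$$x_0=v,\qquad x_j=(g_j+a)\bmod b,\qquad y_j=g_j\qquad(j=1,\dots,r),$$

and

$$y_0=\begin{cases}2\iota(e)+\mathbb 1_e(v,a)&\text{if }v\in V(e)\text{ for a set }e\text{ of the same colour as }g,\\2v&\text{if there is no such }e.\end{cases}$$

For $l=0,\dots,r+1$, a *block of level $l$* is a nonempty subset of $A$ obtained by prescribing the digits $x_j$ for $j<l$ and $y_j$ for $j\ge l$.

Let $\mathbf 1_l\in G$ have ones in the first $l$ positions and zeros elsewhere. For $l=0,\dots,r$, the blocks of level $l+1$ are the sets

$$\{(v,a,h-a\mathbf 1_l):a\in\mathbb L\},\qquad v\in V,\ h\in G.\tag{11}$$

Every block of level $0$ has one of the forms

$$e\times\{g\},\qquad\big((V(e)\times\mathbb L)\setminus e\big)\times\{g\},\qquad\{v\}\times\mathbb L\times\{g\}.\tag{12}$$

The first of these is a block whenever $e$ and $g$ have the same colour. So the equation for $e$ appears explicitly only for some $g$. The next lemma shows that the blocks (11) propagate it to all $g$.

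**Lemma 5.3.** *(a) If $\sigma_0$ is a solution, then $\tau(v,a,g):=\sigma_0(v,a)$ has sum zero on every block.*

*(b) Put $A_e=V(e)\times\mathbb L\times G$. There is $C_1=C_1(L,d)$ such that, for all $\tau\in\mathbb R^A$, $e\in\mathcal E$ and $g\in G$,*
$$|\tau(e\times\{g\})|\le C_1\max\{|\tau(B)|:B\subseteq A_e\text{ is a block}\}.$$

*Proof.* Part (a) follows from (11) and (12).

For (b), suppose first that $\tau(B)=0$ for all blocks $B\subseteq A_e$. We show that $\tau(e\times\{g\})=0$ for all $g$. Let $\vartheta$ be a primitive $b$-th root of unity, and write $\hat f(u)=\sum_{g\in G}f(g)\vartheta^{\langle u,g\rangle}$ for $u\in G$. Let $U$ be the set of those $u$ whose partial sums $\langle u,\mathbf 1_l\rangle$, $l=0,\dots,r$, take fewer than $L$ distinct values in $\mathbb Z_b$.

Fix $v\in V(e)$ and put $f_a(g)=\tau(v,a,g)$. The Fourier transform of the equations for the blocks (11) reads

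$$\sum_{a=0}^{L-1}\hat f_a(u)\,\vartheta^{a\langle u,\mathbf 1_l\rangle}=0\qquad(u\in G,\ l=0,\dots,r).$$

If $u\notin U$, the polynomial with coefficients $\hat f_0(u),\dots,\hat f_{L-1}(u)$ has at least $L$ distinct roots, so it is zero. Consequently the function $f(g):=\tau(e\times\{g\})$ satisfies $\hat f=0$ outside $U$.

Each line $u+\mathbb Z_b\mathbf 1_r$ meets $U$ at most once. Indeed, suppose that $u$ and $u+t\mathbf 1_r$ lie in $U$ with $t\ne0$. The differences of their partial sums then take at most $(L-1)^2$ values. But these differences are $0,t,\dots,rt$, which are $r+1$ distinct elements of $\mathbb Z_b$.

Let $\kappa$ be the colour of $e$. By (12), $f$ vanishes at all $g$ of colour $\kappa$. The indicator function of this set is $b^{-1}\sum_t\vartheta^{t(\langle\mathbf 1_r,g\rangle-\kappa)}$. Multiplying it by $f$ and taking the Fourier transform gives

$$\sum_{t\in\mathbb Z_b}\vartheta^{-t\kappa}\hat f(u+t\mathbf 1_r)=0\qquad(u\in G).$$

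At most one term of each sum is nonzero. Hence $\hat f=0$, and so $f=0$.

By linear algebra, the indicator of $e\times\{g\}$ is therefore a linear combination of indicators of blocks contained in $A_e$. Since $|A_e|\le dLb^r$, only finitely many such configurations occur up to renaming of elements. The coefficients can thus be chosen with absolute sum bounded in terms of $L$ and $d$. □

*Proof of Proposition 5.2.* **The points.** Let $Z=G\times\mathbb Z_K^{r+2}$, with elements $\zeta=(g,z)$ and $z=(z_0,\dots,z_{r+1})$. For $K\ge b$ we have $K\le|Z|\le K^{2r+2}$. The number $M=\max\{K,b,2(d+1)|V|\}$ exceeds all digits.

To $(v,a,g,z)$ we assign an integer point $\eta$. Its first two coordinates have the following $2r+3$ digits in base $M$, with the most significant digit first:

$$\begin{aligned}\eta_1&:\quad z_0,\ x_0,\ z_1,\ x_1,\ \dots,\ z_r,\ x_r,\ z_{r+1},\\ \eta_2&:\quad\pi_2(z_{r+1}),\ y_r,\ \pi_2(z_r),\ \dots,\ y_1,\ \pi_2(z_1),\ y_0,\ \pi_2(z_0).\end{aligned}\tag{13}$$

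For $j=3,\dots,s$ put $\eta_j=\pi_j(z_0+\dots+z_{r+1})$, the sum being taken modulo $K$. The digits determine $z$, $v$, $g$ and $a=(x_1-y_1)\bmod b$. So the points are distinct. We first prove (i) for cells and (ii), and then rescale the coordinates.

**Property (i) for cells.** Call a condition on an integer *elementary* if it prescribes some number of leading digits and restricts the next digit to an interval. An upper bound on $\eta_1$ splits into at most $2r+3$ mutually exclusive elementary conditions, and the same holds for $\eta_2$. A cell therefore splits into at most $(2r+3)^2$ pieces. Each piece is given by an elementary condition on $\eta_1$, one on $\eta_2$, and conditions on $\eta_3,\dots,\eta_s$, which involve only $z$.

Fix a piece. Let $i$ be the largest index for which $x_i$ is prescribed or restricted, with $i=-1$ if there is none. Let $j$ be the smallest index for which $y_j$ is prescribed or restricted, with $j=r+1$ if there is none.

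If $i<j$, then for every $z$ the piece selects a union of blocks of level $j$. Its weight is zero by Lemma 5.3(a).

If $i\ge j$, then (13) shows that $z_0,\dots,z_i$ and $z_{j+1},\dots,z_{r+1}$ are prescribed. So only one value of $z$ occurs. There are two cases.

- If $i\ge1$, then $v=x_0$ is prescribed, and the piece has at most $Lb^r$ points.
- If $i=j=0$, then $g$ is prescribed, and the remaining conditions confine $v$ and $y_0$ to intervals. Each set $\{v\}\times\mathbb L\times\{g\}$ has weight zero. Such a set can be split only if $v\in V(e)$ and the interval for $y_0$ contains exactly one of $2\iota(e)$ and $2\iota(e)+1$. This happens for at most two sets $e$. The weight of the piece thus has modulus at most $2dL$.

Altogether,

$$\|\sigma\|_{\rm cell}\le(2r+3)^2\max\{Lb^r,2dL\}.\tag{14}$$

**Property (ii).** Each set $A_e$ contains at most $C_2:=(r+2)dLb^r$ blocks. Put $\gamma=\delta/C_2$ and $\theta=\delta/C_1$. Take $c_2$ from Proposition 4.4 and put $c=\theta c_2$. Call a tuple good if

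$$\big(\pi_2,\ \pi_3(\cdot+t),\ \dots,\ \pi_s(\cdot+t)\big)$$

is $(\gamma,c_2\Lambda(K))$-resistant for every $t\in\mathbb Z_K$. A random tuple fails to be good with probability at most $Ke^{-c_3K}$, which is below $1/10$ for large $K$.

Fix a block $B$ of level $l$ and all $z_j$ with $j\ne l$. Let $t$ be the sum of these $z_j$. For $z_l=i$ put $\omega_i=\sigma(B\times\{z\})$. Prescribing $B$ and $(z_j)_{j\ne l}$ is the same as prescribing the digits that precede $z_l$ in $\eta_1$ and those that precede $\pi_2(z_l)$ in $\eta_2$. Hence, for any $u\in\mathbb R^s$, a rectangle cuts out exactly the union of those sets $B\times\{z\}$ for which

$$\big(i,\ \pi_2(i),\ \pi_3(i+t),\ \dots,\ \pi_s(i+t)\big)\le u.$$

On this configuration we therefore have $\|\omega\|_{\rm cell}\le\|\sigma\|_{\rm rect}\le\theta c_2\Lambda(K)$. By resistance, fewer than $\gamma K$ indices satisfy $|\omega_i|\ge\theta$.

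Averaging over $(z_j)_{j\ne l}$ shows that $|\sigma(B\times\{z\})|\ge\theta$ for at most a fraction $\gamma$ of all $z$. Outside a fraction $C_2\gamma=\delta$ of all $z$, every block $B\subseteq A_e$ thus satisfies $|\sigma(B\times\{z\})|<\theta$. For these $z$ and all $g$, Lemma 5.3(b) gives $|\sigma(e\times\{(g,z)\})|\le C_1\theta=\delta$.

**Passage to polyhedra.** The points $\eta$ lie in $\{0,\dots,H-1\}^s$, where $H=M^{2r+3}$. Put $S=1+H\max_j\|m^j\|_\infty$ and define the final points by

$$\xi_j=S^{j-s}\eta_j/H\qquad(j=1,\dots,s).$$

They lie in $[0,1]^s$, and rectangles cut out the same subsets as before.

Let $m$ be one of $\pm m^1,\dots,\pm m^k$. By the choice of $S$, the sign of $\langle m,\xi-\xi'\rangle$ is the sign of the last nonzero number among $m_j(\eta_j-\eta_j')$, $j=1,\dots,s$. It is zero if all these numbers vanish.

A nonempty subset cut out by a closed halfspace with normal $m$ has the form $\{\xi:\langle m,\xi-\xi'\rangle\le0\}$, where $\xi'$ is one of our points. Classifying by the last nonzero position splits this subset into at most $s+1$ disjoint parts, each cut out by a rectangle. A polyhedron (2) is an intersection of at most $2k$ such halfspaces. Hence

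$$\|\sigma\|_{\mathcal B}\le(s+1)^{2k}\|\sigma\|_{\rm rect}$$

for all $\sigma$ on our points. Together with (4) and (14), this proves (i). The number of points and their encoding lengths are polynomial in $|V|$ and $K$. □

## 6 Hardness of finding a support

We start from a standard consequence of the PCP theorem and parallel repetition.

**Lemma 6.1.** *For every $\epsilon>0$ there are integers $L,L',\Delta$ for which the following problem is NP-hard. One is given a loopless $\Delta$-regular multigraph on $V$. Each edge $f=uv$ carries maps $\psi_{f,u},\psi_{f,v}:\mathbb L\to\{1,\dots,L'\}$, all of whose fibres have size $L/L'$. A labelling $\ell:V\to\mathbb L$ satisfies $f$ if $\psi_{f,u}(\ell(u))=\psi_{f,v}(\ell(v))$. One has to distinguish the case that some labelling satisfies all edges from the case that every labelling satisfies at most a fraction $\epsilon$ of them.*

*Proof.* By [8], it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves a fixed positive fraction of the edges monochromatic.

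Consider the following game. One player receives a random edge and colours it properly. The other receives a random end of this edge and colours it. They win if the colours agree. In the first case they can always win, and in the second their winning probability is bounded away from one. By Raz's theorem [16], a constant number $t$ of parallel repetitions reduces the latter probability to at most $\epsilon$.

Let $V$ consist of the $t$-tuples of edges, each with its $L=6^t$ possible answers as labels. For every $t$-tuple of vertices, join each pair of distinct incident elements of $V$. The two maps on this edge project onto the $L'=3^t$ colourings of the vertex tuple. Their fibres have size $2^t$, and the multigraph is regular of degree $2^t(5^t-1)$.

A proper 3-colouring gives a labelling that satisfies all edges. Conversely, suppose that a labelling satisfies a fraction $\epsilon'$ of them. Let the first player answer according to it, and let the second player project the label of a random incident element of $V$. They win with probability at least $\epsilon'$. □

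**Theorem 6.2.** *For every $\lambda\ge1$ there are constants $C,c,K_0>0$ and a class of good tuples with the following properties. For each $K\ge K_0$, at least nine tenths of the tuples of $s-1$ permutations of $\mathbb Z_K$ are good. From a Boolean formula $\varphi$ and any tuple one can compute, in time polynomial in $|\varphi|$ and $K$, a distribution $\mathbb P$ with equally likely scenarios in $[0,1]^s$ and an integer $n$ with $K\le n\le(|\varphi|K)^C$, such that:*

*(i) if $\varphi$ is satisfiable, then $\operatorname{opt}_n(\mathbb P)\le C/n$;*

*(ii) if $\varphi$ is unsatisfiable and the tuple is good, then $\operatorname{opt}_{\lambda n}(\mathbb P)>c\Lambda(K)/n$.*

*Proof.* Reduce $\varphi$ to an instance of Lemma 6.1 with $\epsilon=1/(200\lambda^2)$. As in [2], we express agreement on an edge by exact covering conditions. Let $\mathcal E$ consist of the sets $\{v\}\times\mathbb L$ and the sets

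$$e_{f,i}=\{(u,a):\psi_{f,u}(a)=i\}\cup\{(v,a):\psi_{f,v}(a)\ne i\},$$

where $f=uv$ runs through the edges, each oriented arbitrarily, and $i=1,\dots,L'$. This is an $(L,1+\Delta L')$-system, and each of its sets has exactly $L$ elements.

Apply Proposition 5.2 with $\delta=1/(4(L'+2))$. Let $\mathbb P$ be uniform on the resulting points, and put $n=|V||Z|$. Every point has probability $1/(Ln)$.

(i) Let $\ell$ satisfy all edges. Each member of $\mathcal E$ then contains exactly one pair $(v,\ell(v))$. Thus

$$\sigma_0(v,a)=\mathbb 1_{\{a=\ell(v)\}}-1/L$$

is a solution. Let $\mathbb Q$ be uniform on the $n$ points with indices $(v,\ell(v),\zeta)$. Then $n(\mathbb Q-\mathbb P)$ is the vector in Proposition 5.2(i), so $\alpha_{\mathcal B}(\mathbb P,\mathbb Q)\le C/n$.

(ii) Suppose that some $\mathbb Q\in\mathcal Q_{\lambda n}(\mathbb P)$ has $\alpha_{\mathcal B}(\mathbb P,\mathbb Q)\le c\Lambda(K)/n$. Let $w_\zeta(v,a)$ be $n$ times the weight that $\mathbb Q$ gives to $(v,a,\zeta)$. Apply Proposition 5.2(ii) to $n(\mathbb Q-\mathbb P)$. For each $e\in\mathcal E$, we obtain

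$$|w_\zeta(e)-1|\le\delta\tag{15}$$

for all but a fraction $\delta$ of the copies. Define the lists $\mathbb L_\zeta(v)=\{a:w_\zeta(v,a)\ne0\}$. Their average size over all pairs $(v,\zeta)$ is at most $\lambda$.

Choose a copy $\zeta$ and an edge $f=uv$ independently and uniformly. With probability at least $3/4$, inequality (15) holds for $\{u\}\times\mathbb L$, for $\{v\}\times\mathbb L$ and for all $e_{f,i}$. By regularity, the expected value of $|\mathbb L_\zeta(u)|+|\mathbb L_\zeta(v)|$ is at most $2\lambda$. So this sum is at most $8\lambda$ with probability at least $3/4$. Both events occur with probability at least $1/2$.

Assume that they do. Subtracting (15) for $\{v\}\times\mathbb L$ from (15) for $e_{f,i}$ gives

$$\Big|\sum_{a:\,\psi_{f,u}(a)=i}w_\zeta(u,a)-\sum_{a:\,\psi_{f,v}(a)=i}w_\zeta(v,a)\Big|\le2\delta\qquad(i=1,\dots,L').$$

For some $i$, the first sum is at least $(1-\delta)/L'>2\delta$. Both sums are then nonzero. Hence the two lists contain a pair of labels that satisfies $f$.

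Now choose $\zeta$ at random and give each vertex an independent uniform label from its list, or an arbitrary label if the list is empty. The expected fraction of satisfied edges is at least $\frac12(8\lambda)^{-2}>\epsilon$. This is impossible if $\varphi$ is unsatisfiable. □

*Proof of Theorem 1.1(b) and (c).* Let $C$ and $c$ be the constants of Theorem 6.2.

For (b), take $K$ to be the maximum of $|\varphi|$ and a sufficiently large constant, and choose the permutations at random. Then $n\ge K$ is large, and $\Lambda(n)\le C'\Lambda(K)$ with a constant $C'$. Suppose that an algorithm as in (b) achieves the ratio $c\Lambda(n)/(2CC')$.

If $\varphi$ is satisfiable, the algorithm returns, with probability at least $2/3$, a measure in $\mathcal Q_{\lambda n}(\mathbb P)$ with error at most $c\Lambda(K)/(2n)$. If $\varphi$ is unsatisfiable, then with probability at least $9/10$ every such measure has more than twice this error. The error can be evaluated in polynomial time. So satisfiability would lie in BPP.

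For (c), fix a constant $K\ge K_0$ with $c\Lambda(K)\ge RC$, and fix one good tuple for this $K$. The reduction is now deterministic. A measure as in (c) has error at most $RC/n$ if and only if $\varphi$ is satisfiable. □

One may also prescribe a tolerance $\varepsilon>0$ and ask for the least number $n_\varepsilon$ with $\operatorname{opt}_{n_\varepsilon}(\mathbb P)\le\varepsilon$.

**Corollary 6.3.** *For fixed $s\ge2$ and $\mathcal B$, it is NP-hard to approximate $n_\varepsilon$ within any constant factor. A reduced measure with error at most $\varepsilon$ and $O(n_\varepsilon\Lambda(n_\varepsilon))$ scenarios can be found in polynomial expected time.*

*Proof.* Use the deterministic reduction above with $R=1$ and $\varepsilon=C/n$, taking $C$ to be an integer. It distinguishes $n_\varepsilon\le n$ from $n_\varepsilon>\lambda n$, where $\lambda$ is arbitrary.

For the second assertion, let $q$ have $n_\varepsilon$ atoms and error at most $\varepsilon$. Its support contains every scenario with $p_i>\varepsilon$. The total probability outside its support equals $\sum_{q_i>0}(q_i-p_i)\le n_\varepsilon\varepsilon$. So the scenarios with $p_i\le\varepsilon$ have total mass $\mu\le2n_\varepsilon\varepsilon$.

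Keep the scenarios with $p_i>\varepsilon$ unchanged. Apply Proposition 3.3 to the others, doubling $n'$ until the error is at most $\varepsilon$. This happens at the latest when $2C_*n_\varepsilon\Lambda(n')\le n'$, and hence for some $n'=O(n_\varepsilon\Lambda(n_\varepsilon))$. □

**Remark 6.4.** *The two bounds in Corollary 6.3 do not match. Our constant $c$ depends on $\lambda$, and we do not determine the best ratio when $\lambda$ grows with $n$. The lower bounds also use that $\mathbb Q$ is carried by scenarios of $\mathbb P$, as required in (3). They make no assertion about methods that create new scenarios.*

## Appendix

The encoding also applies to the combinatorial discrepancy of a finite set $U\subset\mathbb R^s$,

$$\operatorname{disc}(U):=\min\{\|\chi\|_{\rm rect}:\chi\in\{-1,1\}^U\}.$$

For $|U|=N$, this quantity lies between $1$ and $O(\Lambda(N))$ by Theorem 3.1. The following geometric counterpart of the main result of [3] shows that the two extremes are hard to tell apart.

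**Theorem A.1.** *For every fixed $s\ge2$ there are $C,c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes, for all large $N$, the $N$-point sets with $\operatorname{disc}(U)\le C$ from those with $\operatorname{disc}(U)\ge c\Lambda(N)$.*

*Proof.* There are constants $d$ and $\epsilon\in(0,1)$ for which the following problem is NP-hard, see [9] and the formulations in [3, 19]. One is given a family of four-element subsets of $V$, with each element in at most $d$ of them. One has to distinguish the case that some $\chi_0\in\{-1,1\}^V$ has sum zero on all these sets from the case that every $\chi_0$ has nonzero sum on at least a fraction $\epsilon$ of them.

Take $L=2$. Let $\mathcal E$ consist of the sets $\{v\}\times\mathbb L$ and the sets $S\times\{0\}$, where $S$ runs through the given family. Apply Proposition 5.2 with $\delta=\epsilon/2$, with $K$ the maximum of $|V|$ and a sufficiently large constant, and with random permutations. The resulting set $U$ has $N$ points, where $\Lambda(N)=O(\Lambda(K))$.

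In the first case, $\sigma_0(v,a)=(-1)^a\chi_0(v)$ is a solution. Proposition 5.2(i) gives $\operatorname{disc}(U)\le C$.

In the second case, suppose that the tuple is good and that a colouring $\chi$ satisfies $\|\chi\|_{\rm rect}\le c\Lambda(K)$. The numbers $\chi(S\times\{0\}\times\{\zeta\})$ are integers. By Proposition 5.2(ii), for each $S$ they vanish for all but a fraction $\epsilon/2$ of the copies. In some copy they therefore vanish for all but a fraction $\epsilon/2$ of the sets $S$, a contradiction. Hence $\operatorname{disc}(U)>c\Lambda(K)$ with probability at least $9/10$. Decreasing $c$ gives the assertion. □
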